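# A SHORT COMPLEXITY PROOF FOR A WIDE NEIGHBORHOOD INTERIOR-POINT METHOD FOR SYMMETRIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the $\mathcal O(\sqrt r\log(\mu_0/\varepsilon))$ iteration bound for Kheirfam's feasible interior-point method over a symmetric cone of rank $r$. The method uses Nesterov-Todd directions with fixed step sizes and starts in a wide neighborhood with fixed parameters $\tau$ and $\beta$. After scaling, the new primal and dual iterates dominate $e+q$ and $e-q$ for one short vector $q$. This gives strict feasibility and proximity at once, without estimating the Jordan product of the search directions. Only textbook properties of Euclidean Jordan algebras are used. The proof covers $\tau\le 1/7$ and $\beta\le 4/9$, which includes the original range $\tau,\beta\le 1/19$.

**Key words:** *symmetric cone, wide neighborhood, Nesterov-Todd direction, iteration complexity*

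**Mathematics Subject Classification:** *90C51*

## 1 Introduction

Symmetric optimization (SO) is linear optimization over an affine section of a symmetric cone. Its special cases include linear optimization (LO), second-order cone optimization and semidefinite optimization (SDO). Nesterov and Todd [11] developed primal-dual interior-point methods (IPMs) for these cones. Faybusovich [6] and Schmieta and Alizadeh [12] treated them by means of Euclidean Jordan algebras.

Ai and Zhang [1] showed that an IPM working in a wide neighborhood can attain the short-step iteration bound. They split the Newton direction into two parts and gave each part its own step size. Li and Terlaky [10] carried this over to SDO. Darvay and Takács [3] introduced a square-root variant for LO, and E.-Nagy and Varga [4] studied a related method with a different transformation of the centering equation. Kheirfam extended the method of [3] to SDO [8] and to SO [9]. The main result of the last paper [9, Theorem 4.12] is the bound $\mathcal O(\sqrt r\log(\mu_0/\varepsilon))$ for fixed $\tau,\beta\le 1/19$ and prescribed step sizes. Its proof, the only earlier one known to us, passes through eleven preparatory statements. It expands the Jordan product of the new iterates, estimates the linear and quadratic terms separately, and bounds the new duality gap from both sides.

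We prove the same theorem, for the same algorithm and step sizes, by comparing the new iterates in the cone order with a pair $e+q$, $e-q$. These two elements share a Jordan frame, and their product is $e-q^2$. A one-sided measure of proximity is monotone in each variable, so its value at the new iterates is at most $\|q\|_F^2$. No product of search directions is estimated, and no quantitative lower bound on the new gap is needed.

Two ingredients are borrowed. Using the sum and the difference of the scaled directions, which have equal norms, is familiar from the full-step analyses of Darvay [2] and of Wang and Bai [14], where a term $e-q^2$ also appears. Exchanging $x$ and $s$ in $Q_{x^{1/2}}s$ in order to use monotonicity in $x$ is a device found, for example, in Tao, Jeong and Gowda [13, Lemma 3.2]. Our contribution is to observe that together they reduce the wide neighborhood analysis to a single comparison.

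Section 2 contains the algebraic background and the comparison lemma. Section 3 recalls the neighborhood and the algorithm. The iteration bound is proved in Section 4, and Section 5 closes with some remarks.

## 2 Euclidean Jordan Algebra

Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $\mathcal K$. We use $\langle x,s\rangle=\operatorname{Tr}(x\circ s)$ and its norm $\|\cdot\|_F$, and write $x\succeq s$ for $x-s\in\mathcal K$. Put $L_xs=x\circ s$ and $Q_x=2L_x^2-L_{x^2}$.

Each $z\in\mathcal J$ has a spectral decomposition $z=\sum_{i=1}^r z_ic_i$, where the Jordan frame $c_1,\dots,c_r$ is orthonormal and sums to $e$. The trace and determinant are the sum and product of the eigenvalues $z_i$. Scalar functions act on $z$ through its eigenvalues. This applies in particular to $t^+=\max\{t,0\}$ and $t^-=\min\{t,0\}$.

We use the following standard facts [5, Chapters II and III].

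- The cone $\mathcal K$ is convex and self-dual. Its interior consists of the elements with positive eigenvalues, and $L_x$ is invertible for $x\in\operatorname{int}\mathcal K$.
- For $p\in\operatorname{int}\mathcal K$, the map $Q_p$ is self-adjoint, has inverse $Q_{p^{-1}}$, and preserves $\mathcal K$ and $\operatorname{int}\mathcal K$. If $p$ and $z$ share a Jordan frame, then $Q_pz=p^2\circ z$.
- For $p,x\in\operatorname{int}\mathcal K$ and $z\in\mathcal J$, we have $(Q_px)^{-1}=Q_{p^{-1}}x^{-1}$ and $\det(Q_pz)=(\det p)^2\det z$.

For $x,s\in\operatorname{int}\mathcal K$, let $\lambda(x,s)=(\lambda_1(x,s),\dots,\lambda_r(x,s))$ be the eigenvalues of $Q_{x^{1/2}}s$ in increasing order. The first lemma is well known [12, Proposition 21], and we include a proof for completeness.

**Lemma 2.1.** *If $x,s,p\in\operatorname{int}\mathcal K$, then $\lambda(Q_px,Q_{p^{-1}}s)=\lambda(x,s)=\lambda(s,x)$.*

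*Proof.* The $\lambda_i(x,s)$ are the roots of
$$\det(te-Q_{x^{1/2}}s)=\det x\cdot\det(tx^{-1}-s).$$
Passing to $(Q_px,Q_{p^{-1}}s)$ multiplies the two factors by $(\det p)^2$ and $(\det p)^{-2}$, which proves the first equality. Taking $p=s^{1/2}$ gives $\lambda(x,s)=\lambda(Q_{s^{1/2}}x,e)=\lambda(s,x)$. $\square$

**Lemma 2.2.** *Let $\|q\|_F<1$, $x\succeq e+q$ and $s\succeq e-q$. Then $x,s\in\operatorname{int}\mathcal K$ and*
$$\Phi(x,s):=\sum_{i=1}^r\bigl(1-\lambda_i(x,s)\bigr)^+\le\|q\|_F^2 .$$

*Proof.* The eigenvalues of $q$ lie in $(-1,1)$, so $e\pm q$, $x$ and $s$ belong to $\operatorname{int}\mathcal K$.

The function $z\mapsto\operatorname{Tr}(z^+)$ is nondecreasing in the cone order. Indeed, let $z\preceq w$, and let $u$ be the sum of those $c_i$ in the spectral decomposition of $z$ for which $z_i>0$. Since $0\preceq u\preceq e$,
$$\operatorname{Tr}(z^+)=\langle u,z\rangle\le\langle u,w\rangle\le\langle u,w^+\rangle\le\operatorname{Tr}(w^+).$$
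Hence $\Phi(x,s)=\operatorname{Tr}\bigl((e-Q_{x^{1/2}}s)^+\bigr)$ is nonincreasing in $s$. It is symmetric by Lemma 2.1, so it is also nonincreasing in $x$. As $Q_{(e+q)^{1/2}}(e-q)=e-q^2$, we obtain
$$\Phi(x,s)\le\Phi(e+q,e-q)=\operatorname{Tr}(q^2)=\|q\|_F^2.\qquad\square$$

## 3 SO Problem and the Wide Neighborhood

Let $A:\mathcal J\to\mathbb R^m$ be a surjective linear map with adjoint $A^T$, and let $b\in\mathbb R^m$ and $c\in\mathcal J$. The primal and dual problems are
$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\}.$$
Let $\mathcal F^0$, assumed nonempty, be the set of feasible triples $(x,y,s)$ with $x,s\in\operatorname{int}\mathcal K$. To each such triple we associate $\mu=\langle x,s\rangle/r$.

For $\tau,\beta\in(0,1)$, the neighborhood of [9] is
$$\mathcal N(\sqrt\tau,\sqrt\beta)=\Bigl\{(x,y,s)\in\mathcal F^0:\ \bigl\|\bigl(\sqrt{\tau\mu}\,e-(Q_{x^{1/2}}s)^{1/2}\bigr)^+\bigr\|_F\le\sqrt{\beta\tau\mu}\Bigr\}.$$
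In terms of $\rho_i=\lambda_i(x,s)/(\tau\mu)$, its defining inequality reads
$$\Bigl(\sum_{i=1}^r\bigl((1-\sqrt{\rho_i})^+\bigr)^2\Bigr)^{1/2}\le\sqrt\beta. \tag{3.1}$$

The Nesterov-Todd scaling uses $p=[Q_{x^{1/2}}(Q_{x^{1/2}}s)^{-1/2}]^{-1/2}\in\operatorname{int}\mathcal K$. Its defining property [11, 12] is that $\tilde x:=Q_px$ and $\tilde s:=Q_{p^{-1}}s$ coincide. With $\tilde A=AQ_{p^{-1}}$, the two search directions, one for each sign, solve
$$
\begin{aligned}
\tilde A\Delta\tilde x_\pm&=0,\\
\tilde A^T\Delta y_\pm+\Delta\tilde s_\pm&=0,\\
\tilde s\circ\Delta\tilde x_\pm+\tilde x\circ\Delta\tilde s_\pm&=2\bigl(\sqrt{\tau\mu}\,(\tilde x\circ\tilde s)^{1/2}-\tilde x\circ\tilde s\bigr)^\pm .
\end{aligned}\tag{3.2}
$$
For step sizes $\alpha=(\alpha_1,\alpha_2)$, set
$$(\tilde x(\alpha),y(\alpha),\tilde s(\alpha))=(\tilde x,y,\tilde s)+\alpha_1(\Delta\tilde x_-,\Delta y_-,\Delta\tilde s_-)+\alpha_2(\Delta\tilde x_+,\Delta y_+,\Delta\tilde s_+).$$
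In the original variables the new point has $x(\alpha)=Q_{p^{-1}}\tilde x(\alpha)$ and $s(\alpha)=Q_p\tilde s(\alpha)$. It satisfies the linear constraints by (3.2), and
$$\mu(\alpha):=\langle x(\alpha),s(\alpha)\rangle/r=\langle\tilde x(\alpha),\tilde s(\alpha)\rangle/r .$$
The step sizes prescribed in [9, Theorem 4.12] are
$$\alpha_1=\sqrt{\frac{\beta\tau}{2r}},\qquad\alpha_2=1. \tag{3.3}$$
With this choice the method is as follows.

---

**Algorithm 1**

- **Step 1.** Take $\varepsilon>0$ and a starting point $(x,y,s)\in\mathcal N(\sqrt\tau,\sqrt\beta)$.
- **Step 2.** Stop if $\mu\le\varepsilon$.
- **Step 3.** Compute the Nesterov-Todd scaling and solve both systems (3.2).
- **Step 4.** Replace $(x,y,s)$ by $(x(\alpha),y(\alpha),s(\alpha))$, with $\alpha$ from (3.3), and return to Step 2.

---

## 4 Analysis of the Algorithm

In this section $0<\tau\le1/7$, $0<\beta\le4/9$, and $\alpha$ is given by (3.3). Fix $(x,y,s)\in\mathcal N(\sqrt\tau,\sqrt\beta)$ and put
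$$\sigma=\sqrt{\tau\mu},\qquad v=\tilde x/\sigma=\tilde s/\sigma,\qquad d=(e-v)^++\alpha_1(e-v)^-.$$
By Lemma 2.1, the numbers $\rho_i$ in (3.1) are the eigenvalues of $v^2$. Therefore
$$\|v\|_F^2=r/\tau,\qquad\|(e-v)^+\|_F^2\le\beta. \tag{4.1}$$

**Lemma 4.1.** *The systems (3.2) are uniquely solvable, and there is $q\in\mathcal J$ such that*
$$\tilde x(\alpha)/\sigma=v+d+q\succeq e+q,\qquad \tilde s(\alpha)/\sigma=v+d-q\succeq e-q,\qquad\|q\|_F^2=\|d\|_F^2\le\tfrac32\beta .$$

*Proof.* The last equation of (3.2) is $\sigma v\circ(\Delta\tilde x_\pm+\Delta\tilde s_\pm)=2\sigma^2v\circ(e-v)^\pm$. Since $L_v$ is invertible, it is equivalent to
$$\Delta\tilde x_\pm+\Delta\tilde s_\pm=2\sigma(e-v)^\pm .$$
The other two equations place $\Delta\tilde x_\pm$ in $\ker\tilde A$ and $\Delta\tilde s_\pm$ in its orthogonal complement. This determines both vectors, and then $\Delta y_\pm$, because $\tilde A^T$ is injective.

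It follows that $\tilde x(\alpha)/\sigma-v$ and $\tilde s(\alpha)/\sigma-v$ are orthogonal and have sum $2d$. Write them as $d+q$ and $d-q$. Orthogonality means $\|q\|_F=\|d\|_F$. Since $\|(e-v)^-\|_F\le\|v\|_F$, (4.1) gives
$$\|d\|_F^2=\|(e-v)^+\|_F^2+\alpha_1^2\|(e-v)^-\|_F^2\le\beta+\alpha_1^2r/\tau=\tfrac32\beta .$$
Finally, $v+d=e-(1-\alpha_1)(e-v)^-\succeq e$, because $\alpha_1\le1$. $\square$

**Lemma 4.2.** *We have $\mu(\alpha)\le(1-\kappa\alpha_1)\mu$, where $\kappa:=2-2(1+\sqrt2)\sqrt\tau>\frac16$.*

*Proof.* By Lemma 4.1,
$$r\mu(\alpha)=\sigma^2\bigl(\|v+d\|_F^2-\|q\|_F^2\bigr)=r\mu+2\tau\mu\langle v,d\rangle .$$
For $t>0$ we have $t(1-t)^+\le(1-t)^+$ and $t(1-t)^-\le t-t^2$. Apply these to the eigenvalues of $v$, and then use the Cauchy-Schwarz inequality and (4.1):
$$
\begin{aligned}
\langle v,d\rangle&\le\operatorname{Tr}\bigl((e-v)^+\bigr)+\alpha_1\bigl(\operatorname{Tr}(v)-\|v\|_F^2\bigr)\\
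&\le\sqrt{r\beta}+\alpha_1\Bigl(\frac r{\sqrt\tau}-\frac r\tau\Bigr)=-\frac{\kappa\alpha_1r}{2\tau}.
\end{aligned}
$$
The equality holds because $\sqrt{r\beta}=\alpha_1r\sqrt{2/\tau}$. The bound on $\kappa$ follows from $(1+\sqrt2)/\sqrt7<11/12$. $\square$

**Lemma 4.3.** *The point $(x(\alpha),y(\alpha),s(\alpha))$ belongs to $\mathcal N(\sqrt\tau,\sqrt\beta)$.*

*Proof.* Since $\|q\|_F^2\le\frac32\beta<1$, Lemma 2.2 applies to $\hat x=\tilde x(\alpha)/\sigma$ and $\hat s=\tilde s(\alpha)/\sigma$. Thus the new point lies in $\mathcal F^0$, and $\Phi(\hat x,\hat s)\le\frac32\beta$. Now $0<\mu(\alpha)\le\mu$ by Lemma 4.2, so Lemma 2.1 gives
$$\rho_i':=\frac{\lambda_i(x(\alpha),s(\alpha))}{\tau\mu(\alpha)}=\frac{\mu}{\mu(\alpha)}\,\lambda_i(\hat x,\hat s)\ge\lambda_i(\hat x,\hat s).$$
Using $(1-\sqrt t)^+\le(1-t)^+$ for $t\ge0$, and then $\beta\le4/9$, we conclude that
$$\Bigl(\sum_{i=1}^r\bigl((1-\sqrt{\rho_i'})^+\bigr)^2\Bigr)^{1/2}\le\sum_{i=1}^r(1-\rho_i')^+\le\Phi(\hat x,\hat s)\le\tfrac32\beta\le\sqrt\beta .$$
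This is (3.1) at the new point. $\square$

**Theorem 4.4.** *Let $0<\tau\le1/7$ and $0<\beta\le4/9$. Start Algorithm 1 at a point of $\mathcal N(\sqrt\tau,\sqrt\beta)$ with $\mu=\mu_0>\varepsilon$. Then all iterates lie in this neighborhood, and the algorithm stops with $\mu\le\varepsilon$ after at most*
$$\Bigl\lceil\frac1\kappa\sqrt{\frac{2r}{\beta\tau}}\,\log\frac{\mu_0}\varepsilon\Bigr\rceil$$
*iterations, where $\kappa=2-2(1+\sqrt2)\sqrt\tau>1/6$. For fixed $\tau$ and $\beta$, this is $\mathcal O(\sqrt r\log(\mu_0/\varepsilon))$.*

*Proof.* By Lemma 4.3 and induction, every iterate lies in the neighborhood. By Lemma 4.2, the value of $\mu$ after $k$ iterations is at most $\mu_0\exp(-k\kappa\alpha_1)$. This is at most $\varepsilon$ once $k\ge(\kappa\alpha_1)^{-1}\log(\mu_0/\varepsilon)$. $\square$

## 5 Concluding Remarks

Theorem 4.4 contains [9, Theorem 4.12], including the explicit estimate $6\sqrt{2r/(\beta\tau)}\log(\mu_0/\varepsilon)$ in its proof. In the original range $\tau,\beta\le1/19$ we have $\kappa>8/9$, so the factor $6$ may be replaced by $9/8$. The algorithm is unchanged, and we refer to [9] for numerical results.

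The comparison argument also avoids a delicate step. The proof of [9, Lemma 4.11] identifies $Q_{\tilde x(\alpha)^{1/2}}\tilde s(\alpha)$ with $\tilde x(\alpha)\circ\tilde s(\alpha)$, using a lemma about operator commuting elements. The new iterates operator commute only when $v+d$ and $q$ do, which (3.2) does not ensure. Once the new point is known to be interior, the inequality needed there can be recovered from the majorization of $Q_{x^{1/2}}s$ by $x\circ s$ [7, Theorem 4.2]. Lemma 2.2 makes both the majorization theorem and a separate feasibility argument unnecessary.
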